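# Bounding the conditional correlations in vine decompositions of exchangeable copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside a few parametric families, little is known about the conditional copulas of an exchangeable copula. We characterize them up to approximation: in any given tree of a vine, the uniform distribution of ranks is the only restriction. For the second tree we find the sharp bounds on the mean conditional Spearman correlation in every dimension. The supremum is $17/18$ in dimension three and $57/70$ for infinite sequences. Given $j$ out of $d$ variables, the conditional copula is on average within $O(1/j+1/(d-j))$ of independence. The possible limit laws of the rescaled conditional correlation are, up to an affine map, exactly the nonnegative laws that $\chi^2(1)$ dominates in increasing convex order. For the constant conditional correlation test with known conditional margins and $n$ observations, the detection threshold is $\min(j,d-j)\asymp\sqrt n$.

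## 1. Introduction

A vine decomposes a multivariate copula into bivariate conditional copulas. These are commonly assumed not to vary with the conditioning variables. Kurz and Spanhel [8] check this simplifying assumption with a test for constant conditional correlation (CCC). In their Section 6.1 they apply it to four exchangeable copulas. They find that the conditional correlations of the Frank and Gumbel copulas vary only mildly, and that most rejections occur in the second tree. This suggests a question. *How large, and how variable, can the conditional correlation of an exchangeable copula be in a given tree?*

Without symmetry there is no restriction, because the conditional copulas of a vine can be chosen freely. Under exchangeability, the results we know of concern particular families. Conditional Archimedean copulas are studied in [10]. The simplified Archimedean copulas and normal scale mixtures are identified in [17]. See Nagler [12] for a review. Hahn, Martin and Walker [3] identify conditional copulas with Bayesian predictive updates and compute them for conjugate models. Pinning lemmas [11, 14] show that conditioning weakens dependence on average, but they use a finite alphabet or an entropy bound.

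We answer the question for all exchangeable copulas with a density. First, we characterize the attainable laws of the conditional copula. We then solve the resulting extremal problem exactly in the second tree and asymptotically in higher trees. No smoothness, entropy or extendibility condition is needed.

Section 2 contains the characterization. The second tree is treated in Section 3 and higher trees in Section 4. Section 5 gives the consequences for the CCC test, and Section 6 concludes.

For $3\le d<\infty$, let $\mathcal C_d$ be the class of exchangeable, absolutely continuous $d$-dimensional copulas. The class $\mathcal C_\infty$ consists of the laws of exchangeable sequences of uniform variables whose finite-dimensional margins are absolutely continuous. We write $C^\perp$ for the product copula, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The law of $X$ is $\mathcal L(X)$, and $1/\infty=0$. The proofs are collected in the Appendix.

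## 2. Conditional copulas under exchangeability and a characterization by ranks

Let $U_{1:d}$ have a law in $\mathcal C_d$. Fix an integer $1\le j\le d-2$ and set $N=d-j$ and $Z=U_{1:j}$. Let $\mathcal K_N$ be the set of all exchangeable $N$-dimensional copulas, singular ones included. It is compact under weak convergence.

**Definition 1 (Conditional copula and conditional correlation).** The conditional probability integral transforms (CPITs) are $F_{j+1|1:j}(U_{j+i}\mid Z)$, $i\le N$. Their joint law given $Z$ is denoted by $K_j(\cdot\,;Z)\in\mathcal K_N$, and its bivariate margin by $C_j(\cdot\,;Z)$. The conditional correlation is
$$r_j(Z)=12\iint\{C_j(u,v;Z)-uv\}\,du\,dv .$$

By exchangeability, $C_j$ is the conditional copula at every edge of tree $T_{j+1}$ of every regular vine. Each CPIT is uniform and independent of $Z$. Hence the correlation of two CPITs given $Z\in\Lambda$ is
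$$r_\Lambda=\mathbb E[r_j(Z)\mid Z\in\Lambda].\tag{2.1}$$
In particular, $\mathbb E\,r_j(Z)$ is Spearman's rho of the partial copula [16].

**Definition 2 (Calibrated pair).** Consider a random pair $(K,m)$ with $K\in\mathcal K_N$ and marks $0\le m_1\le\dots\le m_j\le1$. Given $(K,m)$, draw $V\sim K$ and define the gap indices
$$g_i=\#\{k:m_k<V_i\},\qquad i\le N.$$
The pair is *calibrated* if $(g_i)_{i\le N}$ has the same law as $(\#\{k:\xi_k<\zeta_i\})_{i\le N}$, where $\xi_1,\dots,\xi_j,\zeta_1,\zeta_2,\dots$ are independent and uniform.

Calibration restricts only the unconditional law of the gap indices. Mixtures of calibrated pairs are therefore calibrated.

**Theorem 1 (Attainable conditional copulas).** *Let $3\le d\le\infty$. For a random element $K$ of $\mathcal K_N$, statements (i) and (ii) are equivalent.*

*(i) $K$ is the limit in distribution of $K_j(\cdot\,;Z)$ along some sequence in $\mathcal C_d$.*

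*(ii) There are random marks $m$ such that $(K,m)$ is calibrated.*

*The copulas in (i) can be chosen to have strictly positive polynomial densities.*

That (i) implies (ii) is the classical uniformity of ranks. The substance lies in the converse. It requires one symmetric law in which any $j$ variables reveal the intended conditional copula and essentially nothing more.

The construction combines three known devices:

- Jakobsen's random increasing sequences [6, 7] hide the ranks of the conditioning variables.
- Additive secret sharing [5] gives every set of $j$ variables its own message.
- The shares are stored in low-order digits, a device familiar from [15].

**Example 1.** (a) Let $(g_i)$ have the law required in Definition 2. Set $m_k=k/(j+1)$ and $V_i=(g_i+\theta_i)/(j+1)$ with independent uniform $\theta_i$, and let $K=\mathcal L(V)$. This is the calibrated pair behind Hill's prediction rule [4]. Since $\mathbb E[g_1\mid\xi]=\sum_k(1-\xi_k)$, its correlation is $j/(j+1)^2$.

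(b) For finite $N$, take uniform variables $\theta_1,\dots,\theta_N$ with constant sum, which exist for all $N\ge2$ [2]. Let $K$ be the law of a uniformly random permutation of $((i-1+\theta_i)/N)_{i\le N}$. It is calibrated by the marks $m_k=N^{-1}\#\{i\le N:\zeta_i\le\xi_{(k)}\}$. Its correlation is $-1/(N-1)$, the smallest value possible in $\mathcal K_N$. For $N=\infty$, take $K=C^\perp$ and $m_k=\xi_{(k)}$.

## 3. Conditional correlations in the second tree

In the second tree, exchangeable Gaussian and Clayton copulas have conditional Spearman correlation below $0.49$ and conditional Kendall's tau below $1/3$. Exchangeability alone also imposes a ceiling, but a much higher one.

**Theorem 2 (Sharp bounds in tree $T_2$).** *Let $N=d-1$. The closure of the set of values of $\mathbb E\,r_1(U_1)$ over $\mathcal C_d$ is the interval $[-1/(d-2),\rho_d]$, where*
$$\rho_d=1-\frac{39N^4-59N^2+32}{210\,N^2(N+1)^2}\quad(d<\infty),\qquad \rho_\infty=\frac{57}{70}.$$
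*Over $\mathcal C_\infty$, the supremum of the mean conditional Kendall's tau is $32/45$.*

| $d$ | 3 | 4 | 6 | 12 | $\infty$ |
|---|---|---|---|---|---|
| $\rho_d$ | $17/18\approx0.944$ | $197/216\approx0.912$ | $0.879$ | $0.846$ | $0.814$ |

The value $17/18$ coincides with the known bound $\rho\le1-\frac3{16}(1-\beta)^3$ at Blomqvist's $\beta=1/3$ [13]. For larger $d$, all $N$ remaining variables have to be considered jointly.

**Example 2.** For $d=\infty$, an extremal pair has the mark $m_1=1/2$. Draw $p$ uniformly. Given $p$, let the $V_i$ be independent, equal to $(1-p^2)/2$ with probability $p$ and to $\{1+(1-p)^2\}/2$ otherwise. Then $K=\mathcal L(V)$ has Spearman's rho $57/70$ and Kendall's tau $32/45$.

For every $d$ the extremal $K$ in our proof is not random. Thus $\rho_d$ is approached by copulas whose conditional correlation tends to a constant in probability.

## 4. Conditional correlations in higher trees

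In the limit statements of this section, $j\to\infty$ and $d=d_j\le\infty$ satisfies
$$j/(d-j)\to\gamma\in[0,\infty).\tag{4.1}$$
The copula may change with $j$.

### 4.1. The conditional copula

For a Brownian bridge $B$ and a random element $G$ on the same probability space, define
$$\Xi_G(u,v)=(1+\gamma)\operatorname{Cov}\{B(u),B(v)\mid G\}-\gamma\{\min(u,v)-uv\}.$$

**Theorem 3 (Distance from independence).**

*(i) For every copula in $\mathcal C_d$ and every $1\le j\le d-2$,*
$$\mathbb E\,\|C_j(\cdot\,;Z)-C^\perp\|\le11\Big(\frac1j+\frac1{d-j}\Big).$$

*(ii) Assume (4.1). For every sequence of copulas in $\mathcal C_{d_j}$, Brownian bridges can be defined jointly with $Z$ so that*
$$\mathbb E\,\big\|j\{C_j(\cdot\,;Z)-C^\perp\}-\Xi_Z\big\|\to0 .$$

*(iii) Assume (4.1). For every joint law of a Brownian bridge and a random variable $G$, there is a sequence in $\mathcal C_{d_j}$ along which $j\{C_j(\cdot\,;Z)-C^\perp\}$ converges in distribution to $\Xi_G$ in the supremum norm.*

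By Theorem 1 and Example 1, the order in (i) is sharp for all $j$ and $d$.

### 4.2. The conditional correlation

Integrating over $(u,v)$ reduces the bridge to one standard normal variable $W$. The possible limits then have an explicit description.

**Theorem 4 (Limit laws).** *Assume (4.1). A law on $\mathbb R$ is the weak limit of the laws of $j\,r_j(Z)$ along some sequence in $\mathcal C_{d_j}$ if and only if it is the law of $(1+\gamma)Y-\gamma$, where*
$$Y\ge0\quad\text{and}\quad\mathbb E(Y-t)_+\le\mathbb E(W^2-t)_+\ \text{ for all }t\ge0.\tag{4.2}$$
*Moreover,*
$$j\,\sup\,\mathbb E\,r_j(Z)\to1,\qquad j\,\sup|r_\Lambda-r_{\Lambda^c}|\to(1+\gamma)\,\mathbb E\big[W^2\,\big|\,|W|>\Phi^{-1}(3/4)\big]\approx1.86\,(1+\gamma).$$
*Both suprema are over $\mathcal C_{d_j}$, and the second is also over all $\Lambda$ with $\mathbb P(Z\in\Lambda)=1/2$.*

For comparison, $j\,r_j$ tends to $3/\pi$ for a positively correlated exchangeable Gaussian sequence and to $3/4$ for a Clayton sequence.

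## 5. CCC test: The trees in which a variation can be detected

Let $\Gamma=\{\Lambda_1,\dots,\Lambda_L\}$ partition the support of $Z$. Let $T_n^\star(\Gamma)$ be the CCC statistic of [8, Section 3.1], computed from $n$ independent copies of $Z$ and two CPITs. It is the Wald statistic for $r_{\Lambda_1}=\dots=r_{\Lambda_L}$, with variances estimated from the empirical influence functions.

**Proposition 1.** *Let $d$, $j$, the copula in $\mathcal C_d$ and the nonrandom partition depend on $n$. Suppose that $L$ is fixed and that the cell probabilities are bounded away from zero.*

*(i) If $\min(j,d-j)/\sqrt n\to\infty$, then $T_n^\star(\Gamma)\to\chi^2(L-1)$ in distribution, whether or not the simplifying assumption holds.*

*(ii) If $\min(j,d-j)/\sqrt n\to0$, there are copulas and partitions into two cells of probability $1/2$ for which $T^\star_n(\Gamma)\to\infty$ in probability.*

In case (i) the power tends to the level, even if the partition is chosen with full knowledge of the copula.

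The hierarchical procedure in [8] uses partial probability integral transforms in place of CPITs. The two agree in tree $T_2$, so Theorem 2 concerns exactly the correlation tested there. They also agree in tree $T_{j+1}$ when all lower trees satisfy the simplifying assumption, and the upper bounds then apply unchanged. We make no claim about partial transforms above a violated tree. The copulas in Proposition 1(ii) need not be simplified in the lower trees.

## 6. Conclusion

In a given tree, exchangeability restricts conditional copulas through the uniformity of ranks and, up to approximation, in no other way. This restriction determines the sharp bounds in the second tree, the limit laws in higher trees, and the trees in which the CCC test with known CPITs can have power.

The approximating copulas in Theorem 1 oscillate on very fine scales, so smaller constants may hold under quantitative smoothness conditions. Which conditional copulas can occur jointly in several trees remains open.

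## Appendix

### A.1. Proof of Theorem 1

We use two lemmas. A copula of a possibly discrete law is any copula that represents it in Sklar's theorem.

**Lemma 1.** *Let $X,X'$ be random vectors in $\mathbb R^N$, $N<\infty$, and let $T,T'$ take values in one Polish space. Suppose that $\mathcal L(T,X)$ and $\mathcal L(T',X')$ are within $\delta$ in total variation, and that no margin of $\mathcal L(X\mid T)$ has an atom larger than $\alpha$. Then $T$ and $T'$ can be coupled so that every copula of $\mathcal L(X\mid T)$ is uniformly within $R$ of every copula of $\mathcal L(X'\mid T')$, where*
$$\mathbb ER\le(2N+3)\delta+2N\alpha .$$

*Proof.* Let $e(t)$ be the total variation distance between the two conditional laws at $t$. Combine $\mathcal L(T)$ with the conditional law of $X'$. The resulting joint law is within $\delta$ of $\mathcal L(T',X')$, so $\mathbb E\,e(T)\le2\delta$.

Let $H,H'$ be the two conditional distribution functions at $t$, with copulas $K,K'$. Given $u$, choose $x_i\in[-\infty,\infty]$ with $|H_i(x_i)-u_i|\le\alpha$. Copulas are 1-Lipschitz in each argument. Therefore
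$$|K(u)-H(x)|\le N\alpha,\qquad|H(x)-H'(x)|\le e(t),\qquad|H'(x)-K'(u)|\le N\{\alpha+e(t)\}.$$
Couple $T,T'$ with $\mathbb P(T\ne T')\le\delta$ and take $R=\mathbb 1_{\{T\neq T'\}}+(N+1)e(T)+2N\alpha$. ∎

**Lemma 2** (Jakobsen [6]; see [7, Theorem 10]). *For every finite totally ordered set $\Omega$ and every $\varepsilon>0$, there are an integer $M$ and a random strictly increasing map $\varphi:\Omega\to\{1,\dots,M\}$ with the following property. For any $A,A'\subset\Omega$ of equal size, the laws of the sets $\varphi(A)$ and $\varphi(A')$ are within $\varepsilon$ in total variation.*

**(i) ⇒ (ii).** For a copula in $\mathcal C_d$, let $V$ be the vector of CPITs and set $m_k=F_{j+1|1:j}(Z_{(k)}\mid Z)$. Almost surely $V_i\ne m_k$. Hence $m_k<V_i$ if and only if $Z_{(k)}<U_{j+i}$. The ranks of any finitely many $U_i$ are uniformly distributed, so $(K_j(\cdot\,;Z),m)$ is calibrated.

Given $(K,m)$, the probability that finitely many gap indices take prescribed values is the $K$-measure of a box with corners at the marks. This is continuous in $(K,m)$. The calibrated laws thus form a compact set, and its projection to laws of $K$ is closed.

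**(ii) ⇒ (i).** In Steps 1–3, $d$ is finite and $\ell$ is a large integer.

*Step 1: Discretization.* Let $G$ be a finite-valued function of $(K,m)$ that determines all $\lceil\ell m_k\rceil$ and confines $K$ to a set of uniform diameter at most $1/\ell$. Order $\Omega=\{0,\dots,\ell\}\times\{1,\dots,d\}$ lexicographically. With an independent uniform permutation $\sigma$ of $\{1,\dots,N\}$, put
$$x_k=(\lceil\ell m_k\rceil,k),\quad k\le j,\qquad X_i=(\lceil\ell V_i\rceil,j+\sigma(i)),\quad i\le N .$$
These $d$ points are distinct, and the $x_k$ are functions of $G$. Given $G$, the vector $X$ is exchangeable and its marginal atoms are at most $1/\ell$. Every copula of $\mathcal L(X\mid G)$ agrees with $\mathbb E[K\mid G]$ on the grid $\{0,1/\ell,\dots,1\}^N$. It is therefore within $(2N+1)/\ell$ of $K$.

Let $O$ be the set of the $d$ points, and let $I$ be the set of ranks of $x_1,\dots,x_j$ in $O$. Outside an event of probability at most $jN/\ell$, no $\lceil\ell V_i\rceil$ equals any $\lceil\ell m_k\rceil$. In that case $x_k$ has rank $k+\#\{i:g_i<k\}$. By calibration, $\mathcal L(I)$ is within $jN/\ell$ of the uniform law on $j$-subsets of $\{1,\dots,d\}$.

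*Step 2: Hiding the ranks.* Take an independent $\varphi$ from Lemma 2 with $\varepsilon=1/\ell$. Set
$$O^*=\varphi(O),\qquad z^*=\varphi(\{x_1,\dots,x_j\}),\qquad X_i^*=\varphi(X_i),\qquad G^*=(G,\varphi).$$
Let $\lambda$ be the law of $\varphi(A)$ for one fixed $d$-subset $A$. Then $\mathcal L(O^*,I)$ is within $\delta=(jN+1)/\ell$ of the product of $\lambda$ and the uniform law.

With $T=(z^*,G^*)$, the law $\mathcal L(X^*\mid T)$ has the same copulas as $\mathcal L(X\mid G)$. Given $(G^*,O^*,z^*)$, the vector $X^*$ is a uniformly random ordering of $O^*\setminus z^*$.

Identify the range of $G^*$ with a subset of a finite cyclic group. Let $Q(\cdot\mid o,z)$ be the law of $G^*$ given $O^*=o$ and $z^*=z$. Define it arbitrarily when this event has probability zero.

*Step 3: Sharing the messages.* Generate a new vector as follows.

1. Draw $O'\sim\lambda$.
2. Independently for every $j$-subset $z$ of $\{1,\dots,M\}$, draw a message $G_z\sim Q(\cdot\mid O',z)$. Split it into shares $(s_{z,y})_{y\in z}$ that are uniform in the group subject to having sum $G_z$.
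3. Give each $y$ the label $c(y)=(s_{z,y})_{z\ni y}$.
4. List $O'$ in an independent uniformly random order $y_1,\dots,y_d$.
5. Number all possible pairs $(y,c)$ lexicographically, and let $Y_i^\circ$ be the number of $(y_i,c(y_i))$. Put $Y_i=Y_i^\circ+\theta_i$ with independent uniform $\theta_i$.

The vector $Y$ is exchangeable, and its copula belongs to $\mathcal C_d$.

Write $z=\{y_1,\dots,y_j\}$ and $T'=(z,G_z)$. The labels of $y_1,\dots,y_j$ contain all shares of $G_z$, so $T'$ is a function of $Y_{1:j}$. For every other message they contain only a proper subset of the shares. Those shares are uniform and independent of $O'$, the ordering and all messages. Consequently the law of $Y_{1:j}$ given $(T',y_{j+1:d})$ depends only on $T'$, and
$$\mathcal L(y_{j+1:d}\mid Y_{1:j})=\mathcal L(y_{j+1:d}\mid T').$$
Since $y_i$ is a nondecreasing function of $Y_i$, the conditional copula of $Y_{j+1:d}$ given $Y_{1:j}$ is a copula of this law.

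The laws of $(T,X^*)$ and $(T',y_{j+1:d})$ arise by applying one Markov kernel to the two laws compared in Step 2. They are therefore within $\delta$. By Lemma 1 with $\alpha=1/\ell$, the conditional copula of $Y$ can be coupled with $K$ at expected uniform distance $O(1/\ell)$. This proves (i) for finite $d$.

*Step 4: Infinite sequences.* It suffices to approximate the first $N_0$ coordinates of $K$, for each finite $N_0$. Apply Steps 1–3 in a large finite dimension $d'$, using the first $d'-j$ coordinates of $K$.

As in [1], sample infinitely often with replacement from $Y_1^\circ,\dots,Y_{d'}^\circ$, and add fresh uniform noise to each draw. After marginal transformation, the resulting sequence belongs to $\mathcal C_\infty$. Its first $j+N_0$ terms are within $(j+N_0)^2/d'$ of $Y_{1:j+N_0}$ in total variation. Now use Lemma 1 with $\alpha=0$.

*Step 5: Smoothing.* Apply the Markov kernel with density $(\ell+1)\sum_kb_{\ell,k}(u)b_{\ell,k}(v)$ independently to each uniform coordinate, where the $b_{\ell,k}$ are the Bernstein basis polynomials. This preserves exchangeability and uniform margins. The smoothed finite-dimensional densities are polynomials and converge in $L^1$ as $\ell\to\infty$. Mixing in a small amount of $C^\perp$ makes them strictly positive. Lemma 1 with $\alpha=0$ completes the proof. ∎

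### A.2. Proof of Theorem 2

Write $r(K)$ for the pairwise correlation of $K$, a bounded continuous functional. By Theorem 1, the closure in question is the set of values of $\mathbb E\,r(K)$ over calibrated pairs with $j=1$. This set is an interval, and Example 1(b) gives its lower endpoint.

First let $d<\infty$. For fixed $(K,m)$, let $\nu$ be the law of $s=N^{-1}\#\{i:V_i\le m\}$. Calibration says that $\mathbb E\nu$ is the uniform law $\nu_0$ on $\{0,1/N,\dots,1\}$. With $q$ the quantile function of $\nu$, define
$$A_0(p)=\int_0^pq,\qquad A_1(p)=\int_p^1(1-q),\qquad J(\nu)=\int_0^1q(1-q)(A_0+A_1)^2\,dp .$$

**Lemma 3.** *We have $r(K)\le1-\frac{12N}{N-1}J(\nu)$. For every law $\nu$ on the grid, equality holds for some $(K,m)$.*

*Proof.* We begin with the case of equality. Put $\mu=A_0(1)$ and draw $p$ uniformly. Set $Nq(p)$ randomly chosen coordinates equal to $\mu-A_0(p)$, and the others equal to $\mu+A_1(p)$. The first map sends $q\,dp$ to Lebesgue measure on $[0,\mu]$. The second sends $(1-q)\,dp$ to Lebesgue measure on $[\mu,1]$.

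This defines $K_\nu\in\mathcal K_N$, and the mark $\mu$ gives $s\sim\nu$. Moreover,
$$1-r(K_\nu)=6\,\mathbb E(V_1-V_2)^2=\frac{12N}{N-1}J(\nu).$$
Let $\bar V$ be the mean of the coordinates and put $R(p)=p(1-p)-2A_0(p)A_1(p)$. Using $\mu=1-p+A_0(p)-A_1(p)$, we find that under $K_\nu$
$$2\bar V-1=1-2p-2qA_1+2(1-q)A_0=R'(p).\tag{A.1}$$

Now let $(K,m)$ be arbitrary with $s\sim\nu$. Let $V'$ be an independent copy of $V$, with proportion $s'$, and put
$$S=N^{-2}\sum_{a,b}\operatorname{sign}(V_a-V'_b).$$
Then $S$ is antisymmetric and $\mathbb E[S\mid V]=2\bar V-1$. The pairs with $V_a\le m<V_b'$ show that $S\le1-2s(1-s')$.

Let $E$ be an event of probability $p$, determined by $V$ and independent randomization, and let $E'$ be its copy. By antisymmetry,
$$\begin{aligned}\mathbb E[(2\bar V-1)\mathbb 1_E]&=\mathbb E[S\,\mathbb 1_E\mathbb 1_{(E')^c}]\\&\le p(1-p)-2\,\mathbb E[s\mathbb 1_E]\,\mathbb E[(1-s)\mathbb 1_{E^c}]\le R(p).\end{aligned}$$
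The last step uses $\mathbb E[s\mathbb 1_E]\ge A_0(p)$ and $\mathbb E[(1-s)\mathbb 1_{E^c}]\ge A_1(p)$.

The decreasing rearrangement $y$ of $2\bar V-1$ thus satisfies $\int_0^p(R'-y)\ge0$, with equality at $p=1$. Integration by parts gives $\int y(R'-y)\ge0$. By the Cauchy–Schwarz inequality, $\int y^2\le\int(R')^2$. In view of (A.1), $K_\nu$ maximizes $\operatorname{Var}\bar V=\{1+(N-1)r(K)\}/(12N)$. ∎

**Lemma 4.** *If $\nu$ is random and $\mathbb E\nu=\nu_0$, then $\mathbb EJ(\nu)\ge J(\nu_0)$.*

*Proof.* Put $w(t)=t(1-t)$. For a signed measure $\eta$ on the grid, with masses $\eta_t$, let
$$\Delta_\eta(t)=\sum_{s<t}s\,\eta_s+\tfrac12\eta_t+\sum_{s>t}(1-s)\eta_s .$$
On the interval where $q=t$, the function $A_0+A_1$ is linear, with mean $\Delta_\nu(t)$ and increment $(2t-1)\nu_t$. Hence
$$J(\nu)=\sum_tw(t)\Big\{\nu_t\Delta_\nu(t)^2+\tfrac1{12}(1-2t)^2\nu_t^3\Big\}.\tag{A.2}$$
Direct summation gives $\Delta_{\nu_0}(t)=\frac N{2d}\{1-2w(t)\}$ on the grid. Define
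$$a(t)=\frac N{2d}\,w(t)\{1-2w(t)\}=\frac N{16d}\{1-(1-2t)^4\},\qquad\mathcal Q(\eta)=\sum_ta(t)\Delta_\eta(t)\eta_t .$$
The inequality $\Delta_\nu^2\ge2\Delta_\nu\Delta_{\nu_0}-\Delta_{\nu_0}^2$ yields
$$J(\nu)\ge2\mathcal Q(\nu)-\sum_tw(t)\Delta_{\nu_0}(t)^2\nu_t+\frac1{12}\sum_tw(t)(1-2t)^2\nu_t^3,$$
with equality at $\nu_0$. If the quadratic form $\mathcal Q$ is nonnegative, the right side is convex in $\nu\ge0$, and Jensen's inequality proves the lemma.

To show $\mathcal Q\ge0$, put
$$\kappa(s,t)=\min(s,t)\{1-\max(s,t)\},\qquad x(t)=\sum_s\kappa(s,t)\eta_s .$$
The function $x$ is continuous, piecewise linear and zero at $0$ and $1$. At interior grid points,
$$\eta_t=x'(t-)-x'(t+),\qquad\Delta_\eta(t)=2x(t)+(1-2t)\,\frac{x'(t-)+x'(t+)}2 .$$
Thus $\mathcal Q(\eta)=\sum_{0<t<1}\{H(t-)-H(t+)\}$, where $H=2axx'+\frac12a\,(1-2t)(x')^2$. Since $H$ vanishes at both endpoints, this sum is the integral of the piecewise derivative of $H$. Using $\int2a'xx'=-\int a''x^2$, we obtain
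$$\mathcal Q(\eta)=\int_0^1\Big[\big\{a+\tfrac12(1-2t)a'\big\}(x')^2-a''x^2\Big]dt .$$
This is nonnegative because $a\ge0$, $(1-2t)a'\ge0$ and $a''\le0$. ∎

The lemmas show that $\mathbb E\,r(K)\le1-\frac{12N}{N-1}J(\nu_0)$. Equality holds for the calibrated pair $(K_{\nu_0},1/2)$.

Let $\langle\cdot\rangle$ denote the average over the grid. The formulas for power sums give
$$\langle w\rangle=\frac{N-1}{6N},\qquad\langle w^2\rangle=\frac{(N-1)(N^2+1)}{30N^3},\qquad\langle w^3\rangle=\frac{(N-1)(3N^4+3N^2+10)}{420N^5}.$$
Substituting into (A.2),
$$\frac{12N}{N-1}J(\nu_0)=\frac{N\,\big\langle3N^2w(1-2w)^2+w(1-4w)\big\rangle}{(N-1)d^2}=\frac{39N^4-59N^2+32}{210N^2d^2}.$$

Now let $d=\infty$. The bound $\mathbb E\,r_1\le57/70$ follows by applying the finite case to all finite margins. The pair in Example 2 is calibrated, because $p$ is uniform. It satisfies
$$1-r=3\int_0^1w(1-2w)^2\,dt=\frac{13}{70}.$$

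For Kendall's tau, let $P,P'$ be independent copies of the de Finetti measure of $K$. Put $s=P([0,m])$, $s'=P'([0,m])$ and $S=\iint\operatorname{sign}(v-v')\,P(dv)P'(dv')$. Then $\tau(K)=\mathbb ES^2$. The bound on $S$ from Lemma 3, applied in both directions, gives $|S|\le1-2\kappa(s,s')$. With $\nu=\mathcal L(s)$,
$$\tau(K)\le1-4\iint(\kappa-\kappa^2)\,d\nu\,d\nu .$$
The kernel $\kappa$ is the covariance of the Brownian bridge, and
$$\kappa(s,t)-\kappa(s,t)^2=\kappa(s,t)\{st+(1-s)(1-t)\}+w(s)w(t).$$
So $\kappa-\kappa^2$ is positive semidefinite. Since $\mathbb E\nu$ is uniform on $[0,1]$, Jensen's inequality gives
$$\mathbb E\,\tau(K)\le1-4\Big(\frac1{12}-\frac1{90}\Big)=\frac{32}{45}.$$
In Example 2, $|S|=1-2\kappa(p,p')$, so equality holds there. Kendall's tau is continuous under uniform convergence, and Theorem 1 gives sharpness. ∎

### A.3. Proof of Theorem 3

We prove (i) and (ii) for any calibrated pair $(K,m)$ that is measurable with respect to a $\sigma$-field $\mathcal G$, with $\mathcal L(V\mid\mathcal G)=K$. This includes $\mathcal G=\sigma(Z)$.

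Let $C$ be the bivariate margin of $K$. Let $P(u)=N^{-1}\#\{i:V_i\le u\}$, understood as the almost sure limit if $N=\infty$. Then $\mathbb E[P(u)\mid\mathcal G]=u$ and
$$\operatorname{Cov}\{P(u),P(v)\mid\mathcal G\}=C(u,v)-uv+\frac{\min(u,v)-C(u,v)}N.\tag{A.3}$$

Set $m_0=0$, $m_{j+1}=1$ and $t_k=k/(j+1)$. Let $\beta$ be the piecewise linear process with
$$\beta(t_k)=\sqrt j\,\{P(m_k)-t_k\},$$
and put $\bar\beta=\mathbb E[\beta\mid\mathcal G]$. Then $\bar\beta(t_k)=\sqrt j\,(m_k-t_k)$.

Write $X(u)=\sqrt j\,\{P(u)-u\}$ and $h=\sqrt j/(j+1)\le1/2$. For $u\in[m_k,m_{k+1}]$, the monotonicity of $P$ gives
$$\beta(t_k)-\bar\beta(t_{k+1})-h\le X(u)\le\beta(t_{k+1})-\bar\beta(t_k)+h.\tag{A.4}$$

By calibration, the law of $\beta$ depends only on $j$ and $N$. If $F_N$ is the empirical distribution function of the $\zeta_i$, with $F_\infty$ the identity, then jointly in $k$
$$\beta(t_k)\overset d=\sqrt j\,\{F_N(\xi_{(k)})-\xi_{(k)}\}+\sqrt j\,(\xi_{(k)}-t_k).\tag{A.5}$$

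**(i)** The Kolmogorov distance $D_n$ of a uniform sample of size $n$ satisfies $\mathbb P(\sqrt nD_n>t)\le2e^{-2t^2}$ [9]. Hence $\|D_n\|_2\le n^{-1/2}$. As $(k-1)/j\le t_k\le k/j$, the distance $|\xi_{(k)}-t_k|$ is at most the Kolmogorov distance of the $\xi$-sample. By (A.5) and (A.4),
$$\big\|\,\|\beta\|\,\big\|_2\le1+\sqrt{j/N},\qquad\big\|\,\|X\|\,\big\|_2\le\tfrac52+2\sqrt{j/N}.$$
The Cauchy–Schwarz inequality gives $\mathbb E\|X\|^2/j\le10.25\,(1/j+1/N)$. The last term of (A.3) lies in $[0,1/(2N)]$, and (i) follows.

**(ii)** Apply Donsker's theorem for the uniform empirical and quantile processes to the two independent samples in (A.5). It shows that $\beta$ converges in distribution to $B_\gamma=\sqrt{1+\gamma}\,B$. The tail bound above makes $\|\beta\|^2$ uniformly integrable. By Skorokhod's representation, there are couplings of $\beta$ and $B$ with
$$\varepsilon_j:=\big\|\,\|\beta-B_\gamma\|\,\big\|_2\to0 .$$
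Extend the probability space so that it carries this coupling.

Let $\omega$ be the modulus of continuity of $B_\gamma$. In (A.4), both $t_k$ and $t_{k+1}$ lie within $\delta=\|\bar\beta\|/\sqrt j+1/(j+1)$ of $u$. The variable $\delta$ is $\mathcal G$-measurable and tends to zero in probability. Therefore
$$\Big\|\,\big\|X-B_\gamma+\mathbb E[B_\gamma\mid\mathcal G]\big\|\,\Big\|_2\le2\varepsilon_j+2\|\omega(\delta)\|_2+h\to0,$$
where we used continuity of $B_\gamma$ and $\omega\le2\|B_\gamma\|$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_{u,v}\big|\mathbb E[X(u)X(v)\mid\mathcal G]-(1+\gamma)\operatorname{Cov}\{B(u),B(v)\mid\mathcal G\}\big|\to0 .$$
Finally, (A.3) can be written as
$$(1-1/N)\,j\{C(u,v)-uv\}=\mathbb E[X(u)X(v)\mid\mathcal G]-(j/N)\{\min(u,v)-uv\}.$$
Since $N\to\infty$ and $j/N\to\gamma$, this proves (ii).

**(iii)** Draw $g$ with the law required in Definition 2. Compute $\beta$ from the proportions of indices with $g_i<k$. Draw $B$ given $\beta$ according to the coupling in (ii). Then draw $G$ given $B$ according to the prescribed joint law. Since $\beta$ is a symmetric function of $g$, the vector $g$ is exchangeable given $G$.

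With independent uniform $\theta_i$, set
$$m_k=\mathbb P(g_1<k\mid G),\qquad V_i=m_{g_i}+(m_{g_i+1}-m_{g_i})\theta_i .$$
Given $G$, the vector $V$ is exchangeable with uniform margins. Its gap indices are $g$ almost surely. Hence $K=\mathcal L(V\mid G)$ and $m$ form a calibrated pair whose associated process is $\beta$.

The proof of (ii), with $\mathcal G=\sigma(G)$, shows that $j(C-C^\perp)$ converges in distribution to $\Xi_G$. For each $j$, Theorem 1 provides a copula in $\mathcal C_{d_j}$ whose $C_j(\cdot\,;Z)$ can be coupled with $C$ at expected uniform distance at most $j^{-2}$. ∎

### A.4. Proof of Theorem 4

The variable $W=\sqrt{12}\int_0^1B$ is standard normal. Integrating Theorem 3(ii) gives
$$\mathbb E\big|j\,r_j(Z)-(1+\gamma)\operatorname{Var}(W\mid Z)+\gamma\big|\to0.\tag{A.6}$$
We have $0\le\operatorname{Var}(W\mid Z)\le\mathbb E[W^2\mid Z]$. By Jensen's inequality, $\operatorname{Var}(W\mid Z)$ satisfies (4.2). By Fatou's lemma, so does every weak limit. This proves necessity.

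For sufficiency, note that the set of limit laws is weakly closed, by a diagonal argument. Rounding $Y$ down preserves (4.2), so we may assume that $Y$ takes finitely many values.

Strassen's theorem [18] turns (4.2) into a coupling of $Y$ with a $\chi^2(1)$ variable whose conditional mean given $Y$ is at least $Y$. Give the square root of this variable an independent random sign. We obtain a standard normal $W$ with $\operatorname{Var}(W\mid Y)\ge Y$.

Let $\tilde W$ be a finite-valued function of $W$ with $\|W-\tilde W\|_2\le\varepsilon$. Put $\tilde Y=\min\{Y,\operatorname{Var}(\tilde W\mid Y)\}$. Then $\|\sqrt{Y}-\sqrt{\tilde Y}\|_2\le\varepsilon$.

On a finite subset of $\mathbb R$, the laws with variance at least $y\ge0$ form a compact convex set, because variance is concave in the law. A law with variance above $y$ is not a point mass and can be perturbed in two opposite directions within this set. So every extreme point has variance exactly $y$, and every member is a finite mixture of such laws.

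Apply this to $\mathcal L(\tilde W\mid Y)$ with $y=\tilde Y$. Let $G$ record $Y$ and the mixture component. Then $\operatorname{Var}(\tilde W\mid G)=\tilde Y$, and
$$\big\|\sqrt{\operatorname{Var}(W\mid G)}-\sqrt Y\big\|_2\le2\varepsilon .$$
Extend the space by a Brownian bridge with $W=\sqrt{12}\int B$. By Theorem 3(iii), the law of $(1+\gamma)\operatorname{Var}(W\mid G)-\gamma$ is a limit law. Now let $\varepsilon\to0$.

It remains to evaluate the two suprema. The upper bounds follow from (A.6), together with $\mathbb E\operatorname{Var}(W\mid Z)\le1$ and
$$0\le\mathbb E[\operatorname{Var}(W\mid Z)\mid Z\in\Lambda]\le\mathbb E\big[W^2\,\big|\,|W|>\Phi^{-1}(3/4)\big]\quad\text{if }\mathbb P(Z\in\Lambda)=\tfrac12 .$$
For the first lower bound, take $Y=1$. Fatou's lemma applies because $j\,r_j\ge-j/(N-1)$.

For the second, take $Y=W^2\mathbb 1_{\{|W|>\Phi^{-1}(3/4)\}}$, and let $\Lambda$ be a set of probability $1/2$ on which $r_j$ is largest. Then
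$$j(r_\Lambda-r_{\Lambda^c})=2\min_c\mathbb E|j\,r_j(Z)-c|.$$
This expression is lower semicontinuous under weak convergence. At the limit law it equals $2(1+\gamma)\mathbb EY$, as required. ∎

### A.5. Proof of Proposition 1

Let $X_1,X_2$ be the standardized CPITs, and put $\pi_l=\mathbb P(Z\in\Lambda_l)$. Within each cell, $X_1$ and $X_2$ are uniform on $[-\sqrt3,\sqrt3]$. The sample correlation $\hat r_l$ is therefore a smooth function of five bounded sample moments, near a point with unit variances. A Taylor expansion gives, uniformly over the copulas,
$$\sqrt n\,(\hat r_l-r_{\Lambda_l})=n^{-1/2}\sum_{k=1}^n\psi_l^{(k)}+o_p(1),$$
where the $\psi_l^{(k)}$ are independent copies of
$$\psi_l=\pi_l^{-1}\mathbb 1_{\{Z\in\Lambda_l\}}\big\{X_1X_2-\tfrac12r_{\Lambda_l}(X_1^2+X_2^2)\big\}.$$
The variance estimator equals $\mathbb E\psi_l^2+o_p(1)$. The $\psi_l$ are uniformly bounded, centered and mutually uncorrelated.

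**(i)** By (2.1) and Theorem 3(i),
$$|r_{\Lambda_l}|\le\frac{132}{\pi_l}\Big(\frac1j+\frac1N\Big)=o(n^{-1/2}).$$
Within each cell, $\min(|X_1|,|X_2|)\ge\sqrt3/4$ with probability at least $1/2$. Thus $\mathbb E\psi_l^2$ is eventually bounded away from zero.

Along any subsequence on which these variances converge, the Lindeberg theorem shows that $\sqrt n\,(\hat r_1,\dots,\hat r_L)$ has a centered, nondegenerate normal limit. Its covariance is consistently estimated. The Wald statistic therefore converges to $\chi^2(L-1)$.

**(ii)** Mix the two calibrated pairs of Example 1 with equal weights. Their correlations differ by
$$\frac j{(j+1)^2}+\frac1{N-1}\ge\frac14\Big(\frac1j+\frac1N\Big).$$
By Theorem 1, there is a copula in $\mathcal C_d$ for which the law of $r_j(Z)$ is arbitrarily close to this two-point law. Let $\Lambda_1$ be a set of probability $1/2$ on which $r_j$ is largest, and let $\Lambda_2$ be its complement. We can then arrange that
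$$r_{\Lambda_1}-r_{\Lambda_2}\ge\frac15\Big(\frac1j+\frac1N\Big).$$
Hence $\sqrt n\,(\hat r_1-\hat r_2)\to\infty$ in probability, while the variance estimators stay bounded in probability. ∎
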